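\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\that}{\widehat\theta}
\newcommand{\Yhat}{\widehat Y}

\title{\bf Minimax rates for multi-stage causal learning\\ with deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional treatment effects are usually estimated in stages: propensity scores and outcome regressions are learned first, and a doubly robust outcome is then regressed on the covariates. We determine the minimax mean squared error of this problem, up to logarithms, when each unknown function is described by the size of the neural network needed to approximate it to each accuracy. The result covers any fixed number of exposures, arbitrary covariate distributions, growing dimension and arbitrary approximation rates. The risk is the oracle regression risk plus one explicit term per exposure. This term can be polynomially smaller or polynomially larger than the product of the two nuisance risks. A single estimator attains the rate without knowing the approximation rates. We also obtain the best possible guarantee for general classes with given distribution-free learning rates. In particular, the oracle rate is attainable whenever one nuisance function per exposure is learnable at rate $n^{-1/4}$, even if the other is arbitrary.
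\end{abstract}

\section{Introduction}\label{sec:intro}

Individualized decisions in medicine and policy depend on how the effect of a treatment, or of a sequence of treatments, varies with a subject's characteristics. In an observational study this function is obscured by confounding, often through many covariates. Deep neural networks (DNNs) are attractive here because they can exploit sparsity and compositional structure without being told which is present. The effect is often much simpler than the propensity scores and outcome regressions that identify it. The basic question is how much of the difficulty of these nuisance functions must be passed on to the effect.

\citet{ZB} studied this question as a problem of \emph{multi-stage learning}, in which each network is trained on doubly robust outcomes built from earlier networks. Their work extends that of \citet{FLM} to nested regressions and growing dimension. Let $w_\theta$, $w_\mu$ and $w_\pi$ be the mean squared errors with which networks learn the conditional average treatment effect (CATE), the outcome regressions and the propensity score from direct observations. With networks at both stages, their Example 5 bounds the error for the CATE by $w_\theta+w_\mu\wedge w_\pi$. Double robustness suggests the smaller bound $w_\theta+w_\mu w_\pi$. One would like to know whether either is the right answer.

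Bounds that are second order in the nuisance errors are known for linear smoothers \citep{Ken}, for kernel methods \citep{NW}, and for general learners whose errors are controlled in a sufficiently strong norm \citep{FS}. Minimax rates for the CATE are known over H\"older classes of fixed dimension, under conditions on the covariate density \citep{KBRW,LN}. Those estimators rely on local bases, which general network classes do not have. With several exposures, the analyses of \citet{Lue} and \citet{RRB} treat Donsker classes and linear operators, respectively. For scalar targets, the product rate is optimal if only the $L_2$ errors of pilot estimates are known \citep{BKW,JS}. \citet{GYCF} showed that it can be improved when the learner's function class is available, and \citet{Gu} and \citet{HS} obtained sharp rates of this kind for the partially linear model. These last three papers describe each learner by one approximation error and one stochastic error. For a target that is a function, the answer turns out to involve all accuracies of approximation at once.

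Let $D_f(\delta)$ bound the number of bits in a network that approximates $f$ uniformly to accuracy $\delta$. For two such \emph{profiles} $D$ and $D'$, define
\begin{equation}\label{eq:rates}
\begin{split}
\epsilon_n(D)&:=\sup_{0<\delta\le1}\min\Big\{\delta,\sqrt{D(\delta)/n}\Big\},\\
b_n(D,D')&:=\sup_{0<\alpha,\beta\le1}\min\bigg\{\alpha\beta,\ (\alpha\wedge\beta)\sqrt{\frac{D(\alpha)\wedge D'(\beta)}{n}}\bigg\}.
\end{split}
\end{equation}
The first quantity is the usual regression rate. Our main result (Theorems \ref{thm:upper} and \ref{thm:minimax}) is that, with $K$ exposures, the minimax mean squared error for the conditional effect $\theta$ is
\begin{equation}\label{eq:main}
\epsilon_n^2(D_\theta)+\sum_{t=1}^K b_n^2(D_{\pi_t},D_{\mu_t}),
\end{equation}
up to logarithmic factors. The profiles may depend on $n$ and on the dimension, and they need not be polynomial. The estimator does not use them.

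When the two nuisance functions of an exposure have polynomial profiles, with regression rates $n^{-a}$ and $n^{-c}$, the corresponding $b_n$ equals $n^{-\rho(a,c)}$, where
\begin{equation}\label{eq:rho}
\rho(a,c):=\begin{cases}\dfrac{a+c-4ac}{1-2(a\vee c)},& a\vee c<1/4,\\[2mm] 1/2,& a\vee c\ge1/4.\end{cases}
\end{equation}
In the first case this is the product exponent $a+c$ if $a=c$, and it is strictly larger otherwise. Theorem \ref{thm:learn} extends this rate to all classes that some algorithm can learn at rates $n^{-a}$ and $n^{-c}$ under every covariate distribution. For flat profiles, which describe high-dimensional parametric models, the product rate is instead unattainable and the minimum of the two nuisance risks is sharp.

The estimator keeps the doubly robust score and the final network regression, but replaces the fitted nuisance functions by sequential forecasts. These are obtained by defensive forecasting \citep{VTS} and have a form of multicalibration \citep{HJ}. Calibrating an outcome model against propensity weights appears in \citet{Kim}, and balancing weights against an outcome class appears in \citet{HW}. Our use of thresholded errors is related to the disagreement-based regression of \citet{ACK}. The main new step is Lemma \ref{lem:bilinear}. It decomposes both nuisance errors by scale and bounds their product in a form that passes from one exposure to the preceding one. The lower bound uses sign mixtures in the manner of \citet{Rob09}, with signs of limited independence \citep{WC} that small networks can compute.

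\subsection{Organization}

Section \ref{sec:msl} describes the problem and the measure of complexity. Section \ref{sec:gen} constructs the estimator and states the matching bounds. Section \ref{sec:app} specializes them to polynomial rates and gives examples, and Section \ref{sec:dis} discusses limitations. All proofs are in the Supplement.

\subsection{Notation}

We write $\wedge$ and $\vee$ for minimum and maximum, $x_+=x\vee0$, and $\soft_r(x)=\operatorname{sign}(x)(|x|-r)_+$. For a sequence $g=(g_i)_{i\le n}$, let $E_n g=n^{-1}\sum_i g_i$ and $\|g\|_n^2=E_ng^2$. The $L_2(P)$ norm is $\|\cdot\|$. Throughout, $n\ge3$, and $C$ is a constant that may change between occurrences. It depends only on $K$, on the overlap constant $M$, and on constants named in the hypotheses. The relation $x\lesssim y$ means $x\le Cy\log^Cn$, so that \emph{it hides logarithmic factors}. We write $x\approx y$ if $x\lesssim y\lesssim x$.

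\section{Multi-stage learning}\label{sec:msl}

\subsection{Conditional effects with several exposures}

We observe $n$ independent copies of $Z=(S_1,T_1,\dots,S_K,T_K,Y)$. Here $S_t\in\mathbb R^{d_t}$ is measured before the discrete treatment $T_t$, and $H_t=(S_1,\dots,S_t)$. For a treatment path $\tau=(\tau_1,\dots,\tau_K)$, put $A_t=\mathbf 1\{T_t=\tau_t\}$, $R_0=1$ and $R_t=A_1\cdots A_t$. The nuisance functions are
\[
\pi_t^\tau(H_t)=P(A_t=1\mid H_t,R_{t-1}=1),\qquad
\mu_t^\tau(H_t)=E(\mu_{t+1}^\tau\mid H_t,R_t=1),\qquad \mu_{K+1}^\tau=Y.
\]
We omit $\tau$ when the path is fixed. For two paths $\tau,\tau'$ and a subvector $V$ of $S_1$, the target is
\[
\theta(v)=E\{\mu_1^\tau(S_1)-\mu_1^{\tau'}(S_1)\mid V=v\}.
\]

\begin{assumption}[Boundedness and overlap]\label{as:basic}
$Y\in[0,1]$, and $\pi_t\ge1/M$ for every $t$ and both paths, where $M\ge1$ is known.
\end{assumption}

Under consistency and sequential ignorability, $\theta(v)=E\{Y(\tau)-Y(\tau')\mid V=v\}$ \citep{Rob86}. Those conditions are needed only for this interpretation.

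\begin{example}[Conditional average treatment effect]
Take $K=1$, $\tau=1$, $\tau'=0$ and $V=S_1$.
\end{example}

\begin{example}[Dynamic and controlled direct effects]
For $K\ge2$, $\theta$ is the dynamic treatment effect given baseline characteristics. If $K=2$, $T_2$ is a mediator and $\tau_2=\tau_2'$, then $\theta$ is a conditional controlled direct effect.
\end{example}

\subsection{Network complexity}

A \emph{weighted family} is a countable set whose elements have lengths $L\ge1$ with $\sum e^{-L}\le1$. A \emph{dictionary} is a nonempty weighted family of $[-1,1]$-valued functions, chosen independently of the sample. We use one dictionary for each of the arguments $V,H_1,\dots,H_K$, and denote each by $\cD$.

The main example is the \emph{network dictionary}. It contains all feedforward ReLU networks with dyadic rational weights and biases, with output clipped to $[-1,1]$. Edges may skip layers. We describe a network by listing its edges and biases, using a self-delimiting code for the indices and the weights. The length $L$ is the number of bits, so Kraft's inequality gives $\sum e^{-L}\le1$. If there are $W$ parameters with at most $s$ binary digits each, and $W_0$ edges leave input coordinates of index at most $d$, then
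\begin{equation}\label{eq:bits}
L\le C\{W(s+\log 2W)+W_0\log 2d\}.
\end{equation}
See \citet{EPGB} for this way of measuring networks.

The \emph{complexity} of a function $f$ of $X$ at accuracy $\delta\in(0,1]$ is
\begin{equation}\label{eq:N}
N_f(\delta)=\inf_{h\in\cD}\big[L(h)+nP\{|h(X)-f(X)|>\delta\}\big].
\end{equation}
For $f=\pi_t$ or $\mu_t$, the event is intersected with $\{R_{t-1}=1\}$. A \emph{profile} is a nonincreasing function $D:(0,1]\to[1,\infty]$; thus $N_f$ is a profile. Let $\cF(D)$ be the class of $[-1,1]$-valued functions $f$ on a cube such that, whenever $D(\delta)<\infty$, some network $h$ has $L(h)\le D(\delta)$ and $\sup|h-f|\le\delta$. With the network dictionary, $f\in\cF(D)$ implies $N_f\le D$.

\section{Calibrated doubly robust DNNs}\label{sec:gen}

\subsection{Construction of the estimator}\label{sec:constr}

Fix a path. Let $J=\lceil\log_2n\rceil$, $\delta_j=2^{-j}$, $M_t=(3M)^{K-t}$ and $\bar M=2(3M)^K$. We process the subjects in order and, within each subject, the exposures in order. Before looking at $T_{ti}$, we issue a forecast $w_{ti}\in[1,M]$ of $1/\pi_t(H_{ti})$ and a forecast $m_{ti}\in[-M_t,M_t]$ of $\mu_t(H_{ti})$. Once $Y_i$ has been seen, we form the doubly robust outcomes
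\begin{equation}\label{eq:Gamma}
\Gamma_{K+1,i}=Y_i,\qquad \Gamma_{ti}=m_{ti}+A_{ti}w_{ti}(\Gamma_{t+1,i}-m_{ti}).
\end{equation}
By induction, $|\Gamma_{t+1,i}|\le M_t$. The forecasts will make the residuals
\[
\xi^w_t=R_{t-1}(1-A_tw_t),\qquad \xi^m_t=R_t(\Gamma_{t+1}-m_t)
\]
nearly orthogonal to a family of tests, which we define first.

\paragraph{Tests.}
A \emph{patched function} at exposure $t$ consists of some $h\in\cD$, a list of $s\ge0$ indices from $\{1,\dots,n\}$, and a multiple of $\delta_J$ in $[-1,1]$ for each listed index. Its value $h_i$ is the listed number if $i$ is listed, and $h(H_{ti})$ otherwise. Its length is $L(h)+C(s+1)\log n$. Indexing predictors by their mistakes is a device from online learning \citep{BPS}. Let $\Psi_t$ contain zero and the sequences of functions
\[
\psi_i(w,m)=\soft_{\delta_j}(h_i-m),\qquad
\psi_i(w,m)=\soft_{M^2\delta_j}\{(h_i\vee M^{-1})^{-1}-w\},
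\]
for all patched functions $h$ and all $0\le j\le J$. Define multipliers $\cG_t$ and tests $\Phi_t$ recursively by
\begin{align*}
\cG_1&=\{h(V)-h'(V):h,h'\in\cD\},\\
\Phi_t&=\{g(\psi-\psi'):g\in\cG_t\cup\{R_{t-1}\},\ \psi,\psi'\in\Psi_t\},\\
\cG_{t+1}&=\{A_t\phi(w_t,m_t):\phi\in\Phi_t\}\cup\{A_tw_tg:g\in\cG_t\}.
\end{align*}
Give each object the sum of the lengths of its ingredients plus $C\log n$. All these families are then weighted and uniformly bounded by a constant. The members of $\cG_t$ and $\Phi_t$ vanish when $R_{t-1}=0$.

\paragraph{Forecasts.}
For a weighted family $\Phi$ of sequences and a residual sequence $\xi$, put
\begin{equation}\label{eq:F}
\begin{split}
W_i(\phi,\eta)&=\exp\Big\{\sum_{l\le i}\big(\eta\phi_l\xi_l/\bar M-\eta^2\phi_l^2/2\big)\Big\},\\
F_i&=\sum_{\phi\in\Phi}e^{-L(\phi)}\int W_{i-1}(\phi,\eta)\tanh(\eta\phi_i)\,\nu(d\eta),
\end{split}
\end{equation}
where $\nu$ is the $N(0,n)$ distribution. Apply this to $\Phi_t$ with $\xi=\xi_t^w$ and with $\xi=\xi_t^m$. For $l<i$, evaluate $\phi_l$ at the forecasts already issued, and leave the argument of $\phi_i$ free. This gives two functions $F^w_{ti}(w,m)$ and $F^m_{ti}(w,m)$. They are continuous by dominated convergence; see \eqref{eq:gauss} for the dominating bound.

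By Brouwer's theorem, the map that sends $x$ to the projection of $x+(F_{ti}^w,F_{ti}^m)(x)$ onto the rectangle $[1,M]\times[-M_t,M_t]$ has a fixed point. We take the lexicographically smallest one as $(w_{ti},m_{ti})$. At this point,
\begin{equation}\label{eq:VI}
F^w_{ti}\cdot(w-w_{ti})\le0,\quad F^m_{ti}\cdot(m-m_{ti})\le0\quad\text{for all }w\in[1,M],\ |m|\le M_t.
\end{equation}
Algorithm \ref{alg} ends with a complexity-penalized regression \citep{Bar}.

\begin{algorithm}[ht]
\caption{The calibrated doubly robust estimator}\label{alg}
\begin{algorithmic}[1]
\Require The sample, the dictionaries, and $M$.
\For{each of the two paths and $i=1,\dots,n$}
\State For $t=1,\dots,K$, choose $(w_{ti},m_{ti})$ satisfying \eqref{eq:VI}.
\State Compute $\Gamma_{Ki},\dots,\Gamma_{1i}$ from \eqref{eq:Gamma}.
\EndFor
\State Set $\Yhat_i=\Gamma^\tau_{1i}-\Gamma^{\tau'}_{1i}$ and $\lambda_n=C_1\log^{C_1}n$, for a sufficiently large constant $C_1(K,M)$.
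\State \Return $\that\in\arg\min_{h\in\cD}\big[E_n\{\Yhat-h(V)\}^2+\lambda_nL(h)/n\big]$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical properties}

Define
\[
B_n=\sum_{t=1}^K\big\{b_n(N_{\pi_t^\tau},N_{\mu_t^\tau})+b_n(N_{\pi_t^{\tau'}},N_{\mu_t^{\tau'}})\big\}.
\]
The first theorem says that, as seen by any function in the dictionary, $\Yhat$ is the true effect plus noise plus a bias of size $B_n$. The $L_2$ norm of its actual conditional bias can be much larger.

\begin{theorem}\label{thm:outcome}
Let Assumption \ref{as:basic} hold. With probability at least $1-C/n$, simultaneously for all $h,h'\in\cD$ and $g=h(V)-h'(V)$,
\[
\big|E_n[g\{\Yhat-\theta(V)\}]\big|\lesssim\|g\|_n\bigg\{\sqrt{\frac{L(h)+L(h')}{n}}+B_n\bigg\}+\frac1n.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For any dictionaries and any law satisfying Assumption \ref{as:basic},
\[
E\|\that-\theta\|^2\lesssim\epsilon_n^2(N_\theta)+B_n^2.
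\]
The hidden constants depend only on $K$ and $M$.
\end{theorem}

For the converse, consider binary treatments, $\tau=(1,\dots,1)$ and $\tau'=(0,\dots,0)$. Let $S_t\in[-1,1]^{d_t}$ with $d_t\ge2$, let $V$ contain the first coordinate of $S_1$, and let $M\ge4$. Given profiles $D_\theta$, $D_{\pi_t}$ and $D_{\mu_t}$, let $\cP$ consist of the laws that satisfy Assumption \ref{as:basic} and have versions $\theta\in\cF(D_\theta)$, $\pi_t\in\cF(D_{\pi_t})$ and $\mu_t\in\cF(D_{\mu_t})$ for every $t$ and both paths.

\begin{assumption}[Profiles]\label{as:prof}
Each profile is at least $C_0\log(2/\delta)$, for a sufficiently large constant $C_0(K)$. Moreover, $D_\theta\le D_{\mu_1}$.
\end{assumption}

The first condition leaves room to encode one real parameter. The second says that the effect is allowed no more complexity than the first outcome regression. Neither is needed for the upper bound.

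\begin{theorem}\label{thm:minimax}
Under Assumption \ref{as:prof},
\[
\inf_{\widetilde\theta}\sup_{P\in\cP}E\|\widetilde\theta-\theta\|^2\ \approx\ \epsilon_n^2(D_\theta)+\sum_{t=1}^Kb_n^2(D_{\pi_t},D_{\mu_t}).
\]
The hidden constants do not depend on the profiles or the dimensions. Algorithm \ref{alg} with the network dictionary attains this rate for all profiles simultaneously.
\end{theorem}

\begin{remark}[Interpretation of the rate]
Suppose that a shared sign pattern moves the propensity score by $\alpha$ and the outcome regression by $\beta$ on a subgroup of mass $\omega$. It biases the effect by about $\alpha\beta$ on that subgroup. The pattern can be hidden from the data if it carries about $n\omega(\alpha\vee\beta)^2$ bits, and both functions must have room for these bits. Maximizing $\omega\alpha^2\beta^2$ subject to $\omega\le1$ and $n\omega(\alpha\vee\beta)^2\le D_\pi(\alpha)\wedge D_\mu(\beta)$ gives $b_n^2$. Theorem \ref{thm:upper} shows that no other form of confounding costs more. In particular, no term couples the nuisance functions of different exposures.
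\end{remark}

\section{Heterogeneous and dynamic treatment effect estimation}\label{sec:app}

\subsection{Theoretical properties}

For $0<a\le1/2$, let $D^{(a)}(\delta)=\delta^{2-1/a}$. Let $D^{(0)}\equiv\infty$.

\begin{lemma}\label{lem:power}
For $a,c\in[0,1/2]$, we have $\epsilon_n(D^{(a)})=n^{-a}$ and $b_n(D^{(c)},D^{(a)})=n^{-\rho(a,c)}$, with $\rho$ as in \eqref{eq:rho}.
\end{lemma}

These rates are not tied to networks. Say that a class $\cF$ of $[-1,1]$-valued functions has \emph{learning exponent} $a$ if some regression estimator has mean squared error $\lesssim n^{-2a}$ for all $n$. The bound must hold uniformly over $f\in\cF$, all covariate distributions, and responses in $[-2,2]$ with conditional mean $f$. Every class has exponent $0$. We assume that classes with a positive exponent are pointwise measurable.

\begin{theorem}\label{thm:learn}
Let Assumption \ref{as:basic} hold. Suppose that $\theta$, $\mu_t$ and $\pi_t$, for both paths, lie in known classes with learning exponents $a_\theta,a_t,c_t\in[0,1/2]$. Then there is an estimator with
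\[
E\|\that-\theta\|^2\lesssim n^{-2\rho^*},\qquad \rho^*=a_\theta\wedge\min_{t\le K}\rho(a_t,c_t).
\]
Conversely, if $a_\theta\ge a_1$ and $M\ge4$, there are classes with these exponents over which every estimator has worst-case risk $\gtrsim n^{-2\rho^*}$.
\end{theorem}

\begin{remark}[When the oracle rate is attainable]
The learning exponents guarantee the oracle rate, up to logarithms, exactly when $\rho(a_t,c_t)\ge a_\theta$ for every $t$. This always holds if $a_t\vee c_t\ge1/4$ for every $t$. If one nuisance function is arbitrary, the other needs exponent $a_\theta/(1+2a_\theta)$, whereas a product bound would require $a_\theta$. For $a\le c<1/4$, the gain over the product exponent is
\[
\rho(a,c)-(a+c)=2c(c-a)/(1-2c).
\]
\end{remark}

\subsection{Examples}

We use the following consequence of \eqref{eq:rates}. Accuracies below $1/n$ contribute at most $1/n$ to either supremum. Hence, if $N\lesssim k+D$ and $N'\lesssim k+D'$ on $[1/n,1]$ for some $k\ge1$, then
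\begin{equation}\label{eq:stab}
\epsilon_n^2(N)\lesssim k/n+\epsilon_n^2(D),\qquad b_n^2(N,N')\lesssim k/n+b_n^2(D,D').
\end{equation}

\begin{example}[Sparse smooth functions]\label{ex:sparse}
Let $K=1$ and $S_1\in[-1,1]^d$. As in \citet{ZB}, let each $f\in\{\theta,\mu,\pi\}$ depend on a fixed number $q_f$ of unknown coordinates and lie in a fixed H\"older ball of smoothness $r_f$. Put $\kappa_f=r_f/q_f$. By Theorem 5 of \citet{SH}, uniform error $\delta$ is achieved with depth $O(\log(2/\delta))$ and $O(\delta^{-1/\kappa_f}\log(2/\delta))$ nonzero parameters bounded by one. Rounding these to $O(\log^2(2/\delta))$ digits changes the output by at most $\delta$, and each active input needs to be read only once. Thus \eqref{eq:bits} gives $N_f(\delta)\lesssim\log2d+\delta^{-1/\kappa_f}$ on $[1/n,1]$, and
\[
E\|\that-\theta\|^2\lesssim n^{-\frac{2\kappa_\theta}{1+2\kappa_\theta}}+n^{-\frac{2(\kappa_\mu+\kappa_\pi)}{1+2(\kappa_\mu\wedge\kappa_\pi)}}+\frac{\log2d}{n}.
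\]
This holds for every covariate distribution, with $\kappa_f=0$ standing for an arbitrary function.

For instance, let $(r_\theta,q_\theta)=(2,1)$ and $(r_\pi,q_\pi)=(2,5)$, with arbitrary outcome regressions. We obtain the oracle rate $n^{-4/5}$ whenever $\log d\le n^{1/5}$. A product bound with minimax nuisance estimates gives $n^{-4/9}$. The bound of \citet{ZB} is at best $n^{-2/7}$ and requires $d=o(n/\log^5n)$.
\end{example}

\begin{example}[Flat profiles]
Let $K=1$, $D_\theta=C_0\log(2/\delta)$, $D_\mu=k_\mu\log(2/\delta)$ and $D_\pi=k_\pi\log(2/\delta)$, with $C_0\le k_\mu,k_\pi\le n$. These are the profiles of models with about $k_\mu$ and $k_\pi$ parameters. The choice $\alpha=\beta=1$ attains $b_n$ up to logarithms, so the minimax risk is $\approx(k_\mu\wedge k_\pi)/n$. The product $k_\mu k_\pi/n^2$ is therefore unattainable in general, and a bound of the form $w_\mu\wedge w_\pi$ is sharp.
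\end{example}

\begin{example}[Different information at different exposures]
Let $K=2$. Suppose that $\pi_1$ and $\mu_2$ are sparse and smooth with $\kappa\ge1/2$, while $\mu_1$ and $\pi_2$ are arbitrary subject to Assumption \ref{as:basic}. Then $E\|\that-\theta\|^2\lesssim\epsilon_n^2(N_\theta)+\log(d_1+d_2)/n$. The same estimator has this guarantee if the roles are exchanged at either exposure.
\end{example}

\section{Discussion}\label{sec:dis}

Formula \eqref{eq:main} determines the cost of multi-stage learning over network approximation classes. The examples show that this cost is not a function of the two nuisance risks at the given sample size. It depends on how their complexity is distributed over accuracies.

The lower bound concerns the full classes $\cF(D)$. Subclasses with additional structure can have faster rates, as H\"older classes with a regular design do \citep{KBRW,LN}. In particular, we do not claim that the middle term in Example \ref{ex:sparse} is optimal for that subclass. The upper bound covers constant $V$, but the lower bound uses heterogeneity and is not asserted for scalar targets. We have not optimized the logarithmic factors or the dependence on $K$.

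Algorithm \ref{alg} sums over the whole dictionary and is not computationally efficient. It remains open whether a polynomial number of ordinary network fits can attain \eqref{eq:main}.

\clearpage
\appendix
\begin{center}
\textbf{SUPPLEMENT TO ``MINIMAX RATES FOR MULTI-STAGE CAUSAL LEARNING WITH DEEP NEURAL NETWORKS''}
\end{center}

Call a sequence $\xi$ \emph{$B$-negligible} for a weighted family $\cG$ if
\[
|E_n(g\xi)|\lesssim\|g\|_n\big\{\sqrt{L(g)/n}+B\big\}+1/n\quad\text{for all }g\in\cG,
\]
with the same hidden factor for all $g$. Tests are evaluated at the issued forecasts. For a fixed path and exposure $t$, we often drop $t$ and write
\[
u=R_{t-1}(1/\pi_t-w_t),\qquad v=R_{t-1}(\mu_t-m_t),\qquad b_t=b_n(N_{\pi_t},N_{\mu_t}).
\]
On $\{R_{t-1}=0\}$ we set $\pi_t=1$ and $\mu_t=0$. The lemmas of Le Cam, Assouad and Fano are used in their standard forms \citep[Chapter 2]{Tsy}.

\section{Proof of the results in Section \ref{sec:gen}}

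\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:mix}
Let $\Phi$ be a weighted family of random sequences bounded by $C$, let $|\xi_i|\le\bar M$, and define $F_i$ by \eqref{eq:F}. If $E(F_i\xi_i)\le0$ for every $i$, then $\xi$ is $0$-negligible for $\Phi$ with probability at least $1-1/n$.
\end{lemma}

\begin{lemma}\label{lem:patch}
With probability at least $1-C/n$, the following holds for every $t$, both paths, $f\in\{\pi_t,\mu_t\}$ and $0\le j\le J$. There is a patched function $h$ with $L(h)\lesssim N_f(\delta_j)$ such that $|h_i-f(H_{ti})|\le\delta_j$ whenever $R_{t-1,i}=1$.
\end{lemma}

\begin{lemma}\label{lem:bilinear}
On the event of Lemma \ref{lem:patch}, if $\pi u$ and $\pi v$ are $B$-negligible for $\Phi_t$, then $\pi uv$ is $(B+b_t)$-negligible for $\cG_t$.
\end{lemma}

\begin{lemma}\label{lem:hash}
Let $\ell=\lceil\log_2(4n^2)\rceil$, $\mathcal X=2^{-\ell}\{0,\dots,2^\ell-1\}$ and $1\le k\le n$. There is a random function $\sigma:\mathcal X\to\{-1,1\}$ whose values at any $k$ distinct points are independent and uniform. For each realization, some $[-1,1]$-valued network of length at most $Ck\log^4n$ and depth at most $C\log^2n$ maps $(q,x)\in\{0,1\}\times\mathcal X$ to $q\sigma(x)$.
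\end{lemma}

\subsection{Proof of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
We use the method of mixtures \citep{PKL}. Let
\[
\bar W_i=\sum_\phi e^{-L(\phi)}\int W_i(\phi,\eta)\,\nu(d\eta).
\]
With $G=\sum_{l\le i}\phi_l\xi_l/\bar M$ and $\Sigma=\sum_{l\le i}\phi_l^2$, we have
\begin{equation}\label{eq:gauss}
\int W_i(\phi,\eta)\,\nu(d\eta)=(1+n\Sigma)^{-1/2}\exp\Big\{\frac{G^2}{2(\Sigma+1/n)}\Big\}\le e^{n/2},
\end{equation}
because $G^2\le n\Sigma$. Hence $\bar W_i$ and $F_i$ are bounded.

For $|r|\le1$, convexity gives $e^{xr}\le\cosh x+r\sinh x$. Since $\cosh x\le e^{x^2/2}$, it follows that $e^{xr-x^2/2}\le1+r\tanh x$. Therefore $\bar W_i\le\bar W_{i-1}+F_i\xi_i/\bar M$, and $E\bar W_n\le1$.

By Markov's inequality, $\bar W_n\le n$ with probability at least $1-1/n$. On this event, \eqref{eq:gauss} with $i=n$ gives, for all $\phi$,
\[
G^2\le2(\Sigma+1/n)\big\{L(\phi)+\log n+\tfrac12\log(1+n\Sigma)\big\}.
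\]
Thus $|E_n(\phi\xi)|\lesssim(\|\phi\|_n+1/n)\sqrt{L(\phi)/n}$, which proves the claim when $L(\phi)\le n$. When $L(\phi)>n$, use $|E_n(\phi\xi)|\le\bar M\|\phi\|_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:patch}]
Choose $h\in\cD$ that attains \eqref{eq:N} at $\delta_j$ within a factor of two. The number of indices with $R_{t-1,i}=1$ and $|h(H_{ti})-f(H_{ti})|>\delta_j$ is binomial with mean at most $2N_f(\delta_j)$. By Bernstein's inequality, it is at most $4N_f(\delta_j)+C\log n$ with probability at least $1-n^{-2}$. Patch these indices with the multiples of $\delta_J$ nearest to $f(H_{ti})$. A union bound over the $4K(J+1)$ cases completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bilinear}]
Put $x_j=\{N_{\pi_t}(\delta_j)/n\}^{1/2}$ and $y_j=\{N_{\mu_t}(\delta_j)/n\}^{1/2}$. Both are nondecreasing in $j$ and at least $n^{-1/2}$. By \eqref{eq:rates},
\begin{equation}\label{eq:five}
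\min\{\delta_j\delta_k,\ \delta_kx_j,\ \delta_jy_k,\ \delta_jx_j,\ \delta_ky_k\}\le b_t\quad\text{for all }j,k.
\end{equation}

\emph{Step 1: decomposition by scale.} Let $h^{\pi,j}$ and $h^{\mu,j}$ be the patched functions from Lemma \ref{lem:patch}. They depend on the sample, which is permitted because negligibility holds for all tests at once. Define $\bar u_{-1}=\bar v_{-1}=0$ and, for $0\le j\le J$,
\[
\bar u_j=R_{t-1}\soft_{M^2\delta_j}\{(h^{\pi,j}\vee M^{-1})^{-1}-w\},\qquad
\bar v_j=R_{t-1}\soft_{\delta_j}(h^{\mu,j}-m).
\]
These sequences belong to $\Phi_t$, with $L(\bar u_j)\lesssim nx_j^2$ and $L(\bar v_j)\lesssim ny_j^2$.

If $|z'-z|\le r$, then $\soft_r(z')$ lies between $0$ and $z$, and is within $2r$ of $z$. Also, $|(h^{\pi,j}\vee M^{-1})^{-1}-1/\pi|\le M^2\delta_j$ on $\{R_{t-1}=1\}$. Hence, at every index,
\[
\bar u_j^2\le\bar u_ju,\quad |\bar u_j-u|\le2M^2\delta_j,\qquad
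\bar v_j^2\le\bar v_jv,\quad |\bar v_j-v|\le2\delta_j.
\]
Using $\bar u_j$ as a test gives
\[
M^{-1}\|\bar u_j\|_n^2\le E_n(\bar u_j\pi u)\lesssim\|\bar u_j\|_n(x_j+B)+1/n.
\]
Thus $\|\bar u_j\|_n\lesssim x_j+B$, and in the same way $\|\bar v_k\|_n\lesssim y_k+B$. The increments $u_j=\bar u_j-\bar u_{j-1}$ and $v_k=\bar v_k-\bar v_{k-1}$ therefore satisfy
\begin{equation}\label{eq:incr}
|u_j|\le C\delta_j,\quad\|u_j\|_n\lesssim x_j+B,\qquad |v_k|\le C\delta_k,\quad\|v_k\|_n\lesssim y_k+B.
\end{equation}

\emph{Step 2: entries, rows and columns.} Fix $g\in\cG_t$ and let $c_{jk}=E_n(g\pi u_jv_k)$ for $0\le j,k\le J$. Since $\delta_J\le1/n$,
\[
\Big|E_n(g\pi uv)-\sum_{j,k}c_{jk}\Big|\le C/n.
\]
The Cauchy--Schwarz inequality and \eqref{eq:incr} give
\begin{equation}\label{eq:cell}
|c_{jk}|\le\|g\|_n\|u_jv_k\|_n\lesssim\|g\|_n\big[\min\{\delta_j\delta_k,\ \delta_kx_j,\ \delta_jy_k\}+B\big].
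\end{equation}
The sum of row $j$ is within $C/n$ of $E_n(gu_j\pi v)$. The sequence $gu_j$ is a test in $\Phi_t$, with length $\lesssim L(g)+nx_j^2$ and norm at most $C\delta_j\|g\|_n$. Negligibility of $\pi v$ yields
\begin{equation}\label{eq:row}
\Big|\sum_kc_{jk}\Big|\lesssim\|g\|_n\big\{\sqrt{L(g)/n}+\delta_jx_j+B\big\}+1/n.
\end{equation}
Testing $\pi u$ with $gv_k$ similarly yields
\begin{equation}\label{eq:col}
\Big|\sum_jc_{jk}\Big|\lesssim\|g\|_n\big\{\sqrt{L(g)/n}+\delta_ky_k+B\big\}+1/n.
\end{equation}

\emph{Step 3: inclusion and exclusion.} Let $I=\{j:\delta_jx_j\le b_t\}$ and $I'=\{k:\delta_ky_k\le b_t\}$. Then
\[
\sum_{j,k}c_{jk}=\sum_{j\in I}\sum_kc_{jk}+\sum_{k\in I'}\sum_jc_{jk}-\sum_{j\in I,\,k\in I'}c_{jk}+\sum_{j\notin I,\,k\notin I'}c_{jk}.
\]
The first two sums are controlled by \eqref{eq:row} and \eqref{eq:col}. For every entry of the last two sums, the minimum in \eqref{eq:cell} is at most $b_t$. In the third sum, this is because $\delta_kx_j\le\delta_jx_j\le b_t$ when $\delta_k\le\delta_j$, and $\delta_jy_k\le\delta_ky_k\le b_t$ otherwise. In the fourth sum, the last two numbers in \eqref{eq:five} exceed $b_t$, so one of the first three does not. There are at most $(J+1)^2$ entries, and the lemma follows.
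\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
Identify $\mathcal X$ with the field of $2^\ell$ elements through binary digits. Draw a polynomial of degree less than $k$ uniformly at random. Let $\chi(x)$ be the first digit of its value at $x$, and put $\sigma=1-2\chi$. By polynomial interpolation, the values at any $k$ distinct points are independent and uniform.

For an integer $0\le z<2^{i+1}$, the leading digit is $(z-2^i+1)_+-(z-2^i)_+$. Subtracting its contribution and repeating extracts all digits of $x$, with size and depth $O(\ell)$. On binary inputs, AND is $(z+z'-1)_+$ and XOR is $(z-z')_++(z'-z)_+$. Field multiplication is bilinear over the binary field, so it needs $O(\ell^3)$ such gates and depth $O(\log\ell)$.

Compute each power $x^i$ from $x^{\lfloor i/2\rfloor}$ and $x^{\lceil i/2\rceil}$, multiply by the coefficients, and add along a binary tree. This uses $O(k\ell^3)$ gates and depth $O(\log^2n)$. Finally, $q\sigma=q-2(q+\chi-1)_+$, and two more units clip the output to $[-1,1]$. Every weight has $O(\log n)$ digits, so \eqref{eq:bits} gives the length.
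\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:outcome}]
Fix a path. Let $\mathcal H_{ti}$ be generated by $Z_1,\dots,Z_{i-1}$, $H_{ti}$ and $T_{1i},\dots,T_{t-1,i}$. The forecasts $(w_{ti},m_{ti})$ and the $i$th values of $u$, $v$ and all members of $\cG_t$ and $\Phi_t$ are $\mathcal H_{ti}$-measurable. The $i$th values of members of $\cG_{t+1}$ are determined by $\mathcal H_{ti}$ and $T_{ti}$.

\emph{Step 1: the residuals and the noise.} We have $E(\xi^w_{ti}\mid\mathcal H_{ti})=\pi_{ti}u_i$ and $1/\pi_{ti}\in[1,M]$. Hence \eqref{eq:VI} gives $E(F^w_{ti}\xi^w_{ti})\le0$. Since $|\Gamma_{t+1,i}|\le M_t$, it also gives $F^m_{ti}\xi^m_{ti}\le0$. Thus Lemma \ref{lem:mix} applies to both residuals and $\Phi_t$.

The lemma also applies to any sequence that has mean zero conditionally on the past and the current test values, since then $E(F_i\xi_i)=0$. So, with probability at least $1-C/n$, Lemma \ref{lem:patch} holds and the following sequences are $0$-negligible for every $t$:
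\[
\begin{array}{ll}
\xi_t^w,\quad \xi_t^m,\quad R_{t-1}(A_t-\pi_t)w_t,\quad (A_t-\pi_t)v&\quad\text{for }\Phi_t;\\
(A_t-\pi_t)w_tv&\quad\text{for }\cG_t;\\
R_t(\mu_{t+1}-\mu_t)&\quad\text{for }\cG_{t+1}.
\end{array}
\]
All these sequences are bounded by $\bar M$.

\emph{Step 2: backward induction.} Put $B^{(t)}=\sum_{s\ge t}b_s$. We claim that, on this event, $R_{t-1}(\Gamma_t-\mu_t)$ is $B^{(t)}$-negligible for $\cG_t$. For $t=K+1$ the sequence is zero.

Suppose that the claim holds for $t+1$. By Step 1, $z:=R_t(\Gamma_{t+1}-\mu_t)$ is $B^{(t+1)}$-negligible for $\cG_{t+1}$. Now $z=A_tz$, and $\cG_{t+1}$ contains $A_t\phi$ and $A_tw_tg$ for all $\phi\in\Phi_t$ and $g\in\cG_t$. Therefore $z$ is $B^{(t+1)}$-negligible for $\Phi_t$, and $w_tz$ is $B^{(t+1)}$-negligible for $\cG_t$. The identities
\[
\pi u=\xi^w+R_{t-1}(A-\pi)w,\qquad \pi v=\xi^m-z-(A-\pi)v
\]
show that $\pi u$ and $\pi v$ are $B^{(t+1)}$-negligible for $\Phi_t$. By Lemma \ref{lem:bilinear}, $\pi uv$ is $B^{(t)}$-negligible for $\cG_t$. Finally, \eqref{eq:Gamma} gives
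\[
R_{t-1}(\Gamma_t-\mu_t)=wz+(A-\pi)wv-\pi uv,
\]
which proves the claim for $t$. There are only $K$ steps, so the hidden factor remains a power of $\log n$.

\emph{Step 3: the contrast.} Apply the claim with $t=1$ to both paths. The remaining part of $\Yhat-\theta(V)$ is $\mu_1^\tau-\mu_1^{\tau'}-\theta(V)$. Its $i$th value has mean zero given $V_i$ and the earlier subjects, so Lemma \ref{lem:mix} makes it $0$-negligible for $\cG_1$ with probability at least $1-1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The minimizer $\that$ exists because only finitely many elements of $\cD$ have length below any given bound. Let $\Lambda\ge1$ be the hidden factor in Theorem \ref{thm:outcome}, and choose $C_1$ so that $\lambda_n\ge12\Lambda^2$. Fix $h\in\cD$ and put $g=\that-h$. On the event of that theorem, the definition of $\that$ gives
\begin{align*}
\|g\|_n^2+\frac{\lambda_n\{L(\that)-L(h)\}}{n}
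&\le2E_n\{g(\Yhat-\theta)\}+2E_n\{g(\theta-h)\}\\
&\le\frac{\|g\|_n^2}{2}+6\Lambda^2\frac{L(\that)+L(h)}n+6\Lambda^2B_n^2+6\|\theta-h\|_n^2+\frac{2\Lambda}{n}.
\end{align*}
Consequently,
\[
\|\that-\theta\|_n^2+L(\that)/n\lesssim\|h-\theta\|_n^2+L(h)/n+B_n^2.
\]
By Bernstein's inequality and a union bound with weights $e^{-L}$, with probability at least $1-1/n$ every $h'\in\cD$ satisfies
\[
\|h'-\theta\|^2\le2\|h'-\theta\|_n^2+C\{L(h')+\log n\}/n.
\]
Outside these events the loss is at most $4$. Taking expectations gives
\[
E\|\that-\theta\|^2\lesssim\inf_{h\in\cD}\{\|h-\theta\|^2+L(h)/n\}+B_n^2.
\]
By \eqref{eq:N}, the infimum is at most $\delta^2+4N_\theta(\delta)/n$ for every $\delta\in(0,1]$. Write $\epsilon=\epsilon_n(N_\theta)$. If $\epsilon>1/2$, the theorem is trivial. Otherwise \eqref{eq:rates} forces $N_\theta(2\epsilon)/n\le\epsilon^2$, and we take $\delta=2\epsilon$.
\end{proof}

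\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound follows from Theorem \ref{thm:upper}, since $N_f\le D_f$ and the quantities in \eqref{eq:rates} are monotone in the profiles. As $K$ is fixed, it suffices to bound the minimax risk from below by each term separately.

In each construction, one exposure $t$ is active. The other treatments are independent fair coins, and $Y$ is binary with a law determined by $(H_t,T_t)$. If $t<K$, the first coordinate of $S_{t+1}$ equals $Y$. Then $\mu_s$ is that coordinate for all $s>t$, and it has constant length. We write $Q$ for the first coordinate of $S_1$, and set all unmentioned coordinates to zero. By Assumption \ref{as:prof}, all the classes contain the $[-1,1]$-valued affine functions of $Q$.

\emph{Step 1: the regression term.} Let $t=1$, let $T_1$ be an independent fair coin, and let $E(Y\mid S_1,T_1)=1/2+T_1\theta(Q)$. Comparing $\theta=0$ with a constant of order $n^{-1/2}$ shows, by Le Cam's lemma, that the minimax risk is $\gtrsim1/n$.

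Next fix $\delta\in[1/n,1]$ and a power of two $\alpha\in[\delta/8,\delta/4]$. Let $k=\lfloor\{D_\theta(\delta)\wedge n\}/(C\log n)\rfloor$. If $k=0$, then $\delta^2\wedge\{D_\theta(\delta)/n\}\lesssim1/n$, which is already covered. Otherwise, with $\ell$ as in Lemma \ref{lem:hash}, let $Q$ take each value $j2^{-\ell}$, $1\le j\le k$, with probability $\omega/k$. Put the remaining mass at zero. For signs $s_1,\dots,s_k$, set
\[
\theta(q)=\alpha\sum_{j=1}^ks_j(1-|2^\ell q-j|)_+.
\]
Both $\theta$ and $1/2+\theta$ are networks of length at most $D_\theta(\delta)$ if $C$ is large enough, and both are within $\delta$ of a constant. Since profiles are nonincreasing and $D_\theta\le D_{\mu_1}$, these laws belong to $\cP$.

Changing one sign gives a Kullback--Leibler divergence of at most $Cn\omega\alpha^2/k$ between the sample laws. Take $\omega=1\wedge\{k/(C'n\alpha^2)\}$ with $C'$ large. Assouad's lemma bounds the risk below by a constant times
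\[
\omega\alpha^2\gtrsim\delta^2\wedge\{D_\theta(\delta)/n\}.
\]
Taking the supremum over $\delta$ gives $\epsilon_n^2(D_\theta)$.

\emph{Step 2: the laws for exposure $t$.} Fix $\alpha_0,\beta_0\in[1/n,1]$; smaller accuracies are covered by the bound $1/n$. Choose powers of two $\alpha\in[\alpha_0/4,\alpha_0/2]$ and $\beta\in[\beta_0/4,\beta_0/2]$, and put
\[
D_*=D_{\pi_t}(\alpha_0)\wedge D_{\mu_t}(\beta_0)\wedge n,\qquad
k=\Big\lfloor\frac{D_*}{C\log^4n}\Big\rfloor,\qquad
\omega=1\wedge\frac{k}{2en(\alpha^2+\beta^2)}.
\]
Truncating at $n$ does not change the minimum in \eqref{eq:rates}. We may assume $k\ge4$, because otherwise $D_*/n\lesssim1/n$.

Let $Q$ be Bernoulli$(\omega)$. Independently, let the second coordinate $X$ of $S_t$ be uniform on $\mathcal X$. Write $U=2T_t-1$ and $\widetilde Y=2Y-1$. Under $P_0$, the signs $U$ and $\widetilde Y$ are uniform and independent of each other and of the past, so $\theta=0$. For $\sigma$ as in Lemma \ref{lem:hash}, define $P_\sigma$ by
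\[
E(U\mid\text{past})=\alpha Q\sigma(X),\qquad E(\widetilde Y\mid\text{past},U)=\beta Q\sigma(X)-\alpha\beta QU.
\]
Under $P_\sigma$, the nuisance functions of the two paths are
\[
\pi_t=\{1\pm\alpha Q\sigma(X)\}/2,\qquad \mu_t=\{1+\beta Q\sigma(X)\mp\alpha\beta Q\}/2.
\]
It follows that $\theta=-\alpha\beta Q$ for every $\sigma$.

Extend $Q\sigma(X)$ to the cube by the network of Lemma \ref{lem:hash}. Then $\pi_t$ and $\mu_t$ are networks of length at most $D_*$ if $C$ is large enough. They are within $\alpha_0$ and $\beta_0$ of $1/2$, respectively. They therefore belong to $\cF(D_{\pi_t})$ and $\cF(D_{\mu_t})$, and $\pi_t\ge1/4$. For $s<t$, $\mu_s$ is affine in $Q$. Hence $P_0$ and all $P_\sigma$ belong to $\cP$.

\emph{Step 3: the laws cannot be distinguished.} Expanding the product of the two conditional densities gives
\[
\frac{dP_\sigma}{dP_0}=1+\sigma(X)\zeta,\qquad \zeta=Q\{\alpha U+\beta(1-\alpha^2)\widetilde Y\}.
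\]
Under $P_0$, $\zeta$ is independent of $X$, has mean zero, and satisfies $E\zeta^2\le\omega(\alpha^2+\beta^2)\le k/(2en)$.

The variables $X_1,\dots,X_n$ have the same law under all hypotheses and are distinct with probability at least $7/8$. Condition on distinct values. The likelihood ratio of the mixture over $\sigma$ with respect to $P_0^n$ is
\[
\sum_{I\subseteq\{1,\dots,n\}}E_\sigma\Big\{\prod_{i\in I}\sigma(X_i)\Big\}\prod_{i\in I}\zeta_i.
\]
The terms with $1\le|I|\le k$ vanish, and the products $\prod_{i\in I}\zeta_i$ are orthogonal. The conditional $\chi^2$ divergence is thus at most
\[
\sum_{j>k}\binom nj\Big(\frac{k}{2en}\Big)^j\le\sum_{j>k}2^{-j}\le\frac1{16}.
\]
The total variation distance between $P_0^n$ and the mixture is therefore at most $1/8+1/8$.

The law of $V$ is common to all hypotheses, and the two targets have squared distance $\omega\alpha^2\beta^2$. Le Cam's lemma bounds the risk below by a constant times
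\[
\omega\alpha^2\beta^2\gtrsim\min\{\alpha_0^2\beta_0^2,\ (\alpha_0\wedge\beta_0)^2D_*/n\}.
\]
Taking the supremum over $\alpha_0$ and $\beta_0$ gives $b_n^2(D_{\pi_t},D_{\mu_t})$.
\end{proof}

\section{Proof of the results in Section \ref{sec:app}}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:dict}
Let $\cF$ have learning exponent $a\in(0,1/2]$. From $n$ independent draws of $X$, one can construct a dictionary with the following property. For each $f\in\cF$, with probability at least $1-C/n$, we have $N_f\lesssim D^{(a)}$ on $[1/n,1]$.
\end{lemma}

\subsection{Proof of the auxiliary lemma}

\begin{proof}[Proof of Lemma \ref{lem:dict}]
Let $\gamma=1/a-2$. All accuracies $r$ below lie between a constant multiple of $1/n$ and $1$.

\emph{Step 1: covering numbers.} Fix any covariate distribution. Suppose that $k$ members of $\cF$ are $r$-separated in $L_2$ and lie in a ball of radius $2r$. For responses in $\{-2,2\}$, the Kullback--Leibler divergence between the laws with regression functions $f$ and $f'$ is at most $\|f-f'\|^2/3\le6r^2$. With some sample size $n'\lesssim r^{-1/a}$, the assumed estimator has risk at most $r^2/8$. It then identifies the true member with probability at least $1/2$. Fano's inequality gives
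\[
\log k\le12n'r^2+2\log2\lesssim r^{-\gamma}.
\]
Applying this bound at successive dyadic radii shows that the $L_2$ entropy of $\cF$ at radius $r$ is $\lesssim r^{-\gamma}$, uniformly over covariate distributions.

Suppose that $\cF$ shatters $d$ points with margin $r$. The Varshamov--Gilbert bound gives $e^{d/8}$ members that are $r$-separated in $L_2$ of the uniform distribution on those points. Hence the fat-shattering dimension satisfies $\operatorname{fat}(r)\lesssim r^{-\gamma}$.

Let $\mathcal N(r)$ be the largest covering number of $\cF$ at radius $r$ in the maximum norm over $2n$ points, with centers in $\cF$. Lemma 3.5 of \citet{ABCH} implies, for a universal $C$, that
\[
\log\mathcal N(r)\le C\{1+\operatorname{fat}(r/C)\}\log^2(4n/r).
\]
Thus $\log\mathcal N(r)\lesssim r^{-\gamma}$.

\emph{Step 2: the dictionary.} For each dyadic $r\in[1/(6n),1]$, take an $r$-cover of size at most $\mathcal N(r)$ in the maximum norm over the observed points. Give its elements length $\log\mathcal N(r)+C\log n$. The union of these covers is a dictionary.

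We now use the double-sample argument of \citet{AB}. Fix $f$ and $k\ge8$. Suppose that some $h\in\cF$ is within $r$ of $f$ on the sample, while $nP(|h-f|>3r)>k$. With conditional probability at least $1/2$, at least $k/2$ points of an independent second sample have $|h-f|>3r$. Some element of an $r$-cover on the combined sample then differs from $f$ by more than $2r$ at $k/2$ or more points, all in the second sample. Under independent random swaps between the samples, this has probability at most $2^{-k/2}$ for each element.

The initial event therefore has probability at most $2\mathcal N(r)2^{-k/2}$. This is at most $n^{-2}$ for some $k\lesssim r^{-\gamma}$. Take a union bound over $r$. For each $\delta\in[1/n,1]$, use the cover with $r\in(\delta/6,\delta/3]$ in \eqref{eq:N}.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Lemma \ref{lem:power}]
The formula for $\epsilon_n$ follows by equating the two terms in \eqref{eq:rates} when $a>0$, and is immediate when $a=0$. For $b_n$, we may assume $a\le c$ by symmetry. The case $c=0$ is immediate, so let $\gamma=1/c-2$. Write $b(\alpha,\beta)$ for the minimum in the definition of $b_n$. Then
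\[
b(\alpha,\beta)\le\alpha^{1-\gamma/2}n^{-1/2},\qquad
b(\alpha,\beta)\le\alpha\min\Big\{\beta,\sqrt{D^{(a)}(\beta)/n}\Big\}\le\alpha n^{-a}.
\]
If $c\ge1/4$, the first bound is at most $n^{-1/2}$, and $\alpha=\beta=1$ attains this value.

If $c<1/4$, the first bound decreases in $\alpha$ and the second increases. They meet at $\alpha_*=n^{-(1-2a)/\gamma}$, which is at most $n^{-a}$. The choice $(\alpha,\beta)=(\alpha_*,n^{-a})$ attains their common value $\alpha_*n^{-a}$. Its exponent is $a+c(1-2a)/(1-2c)=\rho(a,c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
On half of the sample, apply Lemma \ref{lem:dict} to each class with a positive exponent. For each argument, merge the resulting dictionaries and add the zero function, increasing lengths by a constant. Run Algorithm \ref{alg} on the other half. Conditionally on the first half, Theorem \ref{thm:upper} applies. Together with \eqref{eq:stab} and Lemma \ref{lem:power}, it gives the stated rate. The event on which Lemma \ref{lem:dict} fails contributes at most $C/n$.

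For the converse, use the classes $\cF(D)$ with $D(\delta)=C_0\log(2/\delta)D^{(a)}(\delta)$, where $a$ is the exponent required of the function in question. If $a>0$, the networks of length at most $D(\delta)$ form a uniform $\delta$-cover with at most $e^{D(\delta)}$ elements. Least squares over this finite set has risk at most $C\{\delta^2+D(\delta)/n\}$ under every covariate distribution. Taking $\delta=n^{-a}$ shows that $\cF(D)$ has learning exponent $a$. Since $a_\theta\ge a_1$, these profiles satisfy Assumption \ref{as:prof}. Theorem \ref{thm:minimax} and Lemma \ref{lem:power} give the lower bound.
\end{proof}

\end{document}
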